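# Mean-Square Stability of Stable Plants with Stochastic Channels and Nonlinear Feedback: Three Sharp Small-Gain Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a stable, strictly proper linear time-invariant (LTI) plant driven through independent channels whose finite impulse responses are i.i.d. and finitely valued, as with random transmission delays and packet loss. The mean-square small-gain theorem for such loops concerns LTI feedback, and we ask what it implies for nonlinear feedback. Suppose that every LTI feedback of gain below $r$ keeps the average power finite under white noise. We show that so does every causal feedback of gain below $r/c$, where $c=\sqrt2$ for single-input plants, $c=(1+\sqrt5)/2$ for single-output plants, and $c=2$ in general. None of the three constants can be lowered. We also identify the exact threshold for causal feedback. For a unit-delay plant with lossless random delays, it is given by a spectral factorization and a scalar minimization, whereas the LTI threshold equals one for every delay distribution.

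## I. Introduction

The deterministic small-gain theorem [1] does not distinguish linear from nonlinear feedback. If a stable plant tolerates every LTI feedback of gain below $r$, then it tolerates every causal feedback of gain below $r$ [2]. This is the dynamic counterpart of the complex Aizerman conjecture, which is true [3]. It is the reason a linear test suffices for loops with saturation or unmodeled nonlinear dynamics.

Mean-square small-gain theorems for white multiplicative noise were developed in [4]–[7]. Su, Li and Lu [8] treated a channel with random delays. Li, Lu and Su [9] extended the criterion to parallel channels with random impulse responses, in terms of a coefficient of frequency variation. These criteria are exact, but the rest of the loop must be LTI.

This restriction matters. Take a channel of [9] that delays each packet at random and adds up simultaneous arrivals. A constant input produces a fluctuating output with up to twice its power. As shown below, no LTI loop of gain less than one can exploit this amplification. A nonlinear system can, by converting the fluctuations back into a constant. How much of the gain margin certified by [9] can be lost in this way?

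The closest earlier results concern stochastic stability radii. Hinrichsen and Pritchard [10] found the exact radius when nonlinear perturbations are multiplied by zero-mean white noise. When the perturbation also acts on the mean dynamics, the stochastic small-gain theorem and bounded real lemma [11]–[13] give the inverse of a stochastic $\mathcal H_\infty$ norm as a lower bound. Bounds for Markov jump systems appear in [14], and dissipativity conditions for probabilistic input delays in [15]. To our knowledge, no sharp comparison of the linear and nonlinear radii is available. The contributions of this paper, all for stable plants, are the following.

1. The radius for causal feedback is identified exactly. It is the inverse of the mean-square gain over inputs generated by output feedback.
2. The LTI radius exceeds it by a factor of at most $\sqrt2$ for one input, $(1+\sqrt5)/2$ for one output, and $2$ in general. Each constant is best possible, already for lossless random delays.
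3. For a unit-delay plant with lossless random delays, both radii are computed for every delay distribution.

Section II describes the model, Section III gives the results, Section IV contains examples, and Section V concludes. The longer proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\rho$ for the spectral radius, and $e_i$ for the $i$th unit vector. The symbol $\int$ denotes the average over the unit circle. For a transfer matrix $X$, $[X]$ is the matrix with entries $\|X_{li}\|_2^2$. For a signal $x$, $\hat x$ is its Fourier transform, $x_{<T}$ is its truncation to times $k<T$, $\|x\|^2=\sum_k|x(k)|^2$, and $\|x\|_{\mathbf E}^2=\mathbf E\|x\|^2$. Finally, $\varphi=(1+\sqrt5)/2$.

## II. System Modeling and Problem Formulation

Consider, for $k\ge0$ and with zero initial conditions, the loop
$$y=P(v-\Delta u),\qquad u=K(y).\tag{1}$$
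The plant $P\in\mathcal{RH}_\infty$ is strictly proper and has $m$ inputs. As in [9], $\Delta=\operatorname{diag}\{\Delta_1,\dots,\Delta_m\}$, where
$$(\Delta_iu_i)(k)=\sum_{n=0}^k h_{i,n}(k-n)\,u_i(n)\tag{2}$$
and each real sequence $h_{i,n}$ is supported in $\{0,\dots,\bar\chi\}$. We exclude the trivial case $P\Delta=0$.

**Assumption 1.** The responses $h_{i,n}$ are mutually independent. The law of $h_{i,n}$ depends only on $i$ and has finite support.

**Assumption 2.** The noise $v$ is i.i.d. with zero mean and identity covariance, and is independent of $\Delta$.

Let $H_i=\mathbf E\hat h_{i,n}$. Let $\Phi_i$ be a real polynomial in $z^{-1}$, of degree at most $\bar\chi$, with $|\Phi_i|^2=\mathbf E|\hat h_{i,n}-H_i|^2$ on the circle. With $H$ and $\Phi$ the corresponding diagonal matrices, put
$$M=PH,\qquad N=P\Phi,\qquad d=\Delta u-Hu.$$
The columns of $M$ and $N$ are denoted by $M_i$ and $N_i$. When $H$ is invertible, $N=MW$, where $W=H^{-1}\Phi$ is the coefficient of frequency variation of [9].

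We call $\Delta_i$ a *lossless random delay* if $h_{i,n}(j)=\mathbf 1\{\chi_{i,n}=j\}$ for a random $\chi_{i,n}\in\{0,\dots,\bar\chi\}$. This is the channel of [9] with unit receiver weights. Since then $|\hat h_{i,n}|=1$,
$$|H_i|^2+|\Phi_i|^2=1.\tag{3}$$

A causal measurable map $K$ has *gain at most $g$* if $\|K(y)_{<T}\|\le g\|y_{<T}\|$ for all sequences $y$ and all $T$. It may be nonlinear and time-varying.

**Definition 1.** The loop (1) is *mean-square stable* if $\limsup_{T\to\infty}T^{-1}\|u_{<T}\|_{\mathbf E}^2<\infty$.

**Definition 2.** The radius $r_{\rm NL}$ is the supremum of the numbers $g$ such that (1) is mean-square stable for every causal $K$ of gain at most $g$. The radius $r_{\rm LTI}$ is defined in the same way with $K\in\mathcal{RH}_\infty$.

Clearly $r_{\rm NL}\le r_{\rm LTI}$. Call $u$ *predictable* if each $u(k)$ is a function of $v$ and of the $h_{i,n}$ with $n<k$. Every solution of (1) is predictable, because $P$ is strictly proper. The next two lemmas are due to [8], [9]. We prove them in the form needed here.

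**Lemma 1.** If $u$ is predictable, has finite duration, and $\|u\|_{\mathbf E}<\infty$, then
$$\mathbf E\,\hat d\hat d^{\,*}=\operatorname{diag}\{|\Phi_i|^2\|u_i\|_{\mathbf E}^2\}.\tag{4}$$

*Proof.* We have $\hat d_i=\sum_n u_i(n)z^{-n}(\hat h_{i,n}-H_i)$. The centered factor with index $(i,n)$ is independent of $v$, $u_i(n)$ and all other terms with time index at most $n$, taken jointly. Hence the terms are orthogonal across all pairs $(i,n)$, and (4) follows. ∎

**Lemma 2.** Let $K\in\mathcal{RH}_\infty$, $G=(I+KM)^{-1}KP$ and $J=[G\Phi]$. The loop is mean-square stable if and only if $G$ is stable and $\rho(J)<1$.

*Proof.* We have $u=Gv-Gd$. By the same orthogonality, the vector $x(k)=(\mathbf Eu_l(k)^2)_l$ satisfies
$$x(k)=a(k)+\sum_{t=1}^kJ_t\,x(k-t).\tag{5}$$
Here $a_l(k)=\mathbf E(Gv)_l(k)^2$, and the matrices $J_t$ are nonnegative, with sum $J$ when $G$ is stable. The sequence $a(k)$ is nondecreasing, and its limit is finite exactly when $G$ is stable. In that case $x(k)$ increases to $\sum_nJ^na(\infty)$. A zero entry of $a(\infty)$ corresponds to a zero row of $J$, so this series converges exactly when $\rho(J)<1$. ∎

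In particular, for LTI feedback, Definition 1 agrees with the bounded-variance definition of [9].

## III. Linear and Nonlinear Mean-Square Stability Radii

### A. The nonlinear radius

A *test* is an experiment with $v=0$ in which $u(k)=f_k(y(0),\dots,y(k))$ for $k<T_0$ and $u(k)=0$ afterwards. The horizon $T_0$ and the functions $f_k$ are arbitrary. Define
$$\gamma=\sup_{\text{tests with }u\ne0}\frac{\|P\Delta u\|_{\mathbf E}}{\|u\|_{\mathbf E}}.\tag{6}$$
The usual stochastic $\mathcal H_\infty$ norm [13] is a supremum over all predictable inputs. In (6), the input learns about the channels only through $y$.

**Theorem 1.** Under Assumptions 1 and 2, $r_{\rm NL}=1/\gamma$. If $g\gamma>1$, some causal $K$ of gain at most $g$ makes $\|u_{<T}\|_{\mathbf E}$ grow exponentially.

*Proof.* See Appendix A. ∎

### B. Comparison with the LTI radius

LTI feedback with a long delay can choose its input and output directions separately at each frequency. The following lemma records what this implies.

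**Lemma 3.** Suppose $r_{\rm LTI}>1$. Then $\|M\|_\infty<1$. Moreover, let $a(z)$ and $b(z)$ be measurable, conjugate-symmetric unit vectors in the complex input and output spaces of $P$. Then the matrix with entries
$$\bar J_{li}=\int\frac{|a_l|^2\,|b^*N_i|^2}{1-|b^*Ma|^2}\tag{7}$$
satisfies $\rho(\bar J)\le1$.

*Proof.* If $\|M\|_\infty\ge1$, the necessity part of the classical small-gain theorem [2] gives $K\in\mathcal{RH}_\infty$ with $\|K\|_\infty\le1$ such that $\det(I+KM)$ vanishes somewhere on the circle. Since $(I+KM)^{-1}=I-GH$, the system $G$ is then unstable, a contradiction.

Let $F_n$ be the Fejér means of $F=ab^*$. They are trigonometric polynomials with real coefficients, $|F_n|\le1$, and $F_n\to F$ almost everywhere. For large $t$, the feedback $K=z^{-t}F_n$ is causal and has gain at most one. Hence $\rho([G\Phi])<1$, where
$$G\Phi=\sum_{k\ge0}z^{-t(k+1)}(-F_nM)^kF_nN.$$
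This series converges geometrically, uniformly in $t$ and $n$. As $t\to\infty$, the Riemann–Lebesgue lemma removes the cross terms, so $[G\Phi]\to\sum_k[(F_nM)^kF_nN]$. As $n\to\infty$, dominated convergence gives the limit $\sum_k[(b^*Ma)^kab^*N]=\bar J$. The claim follows from continuity of $\rho$. ∎

**Theorem 2.** Let $P$ be stable and strictly proper, and let Assumptions 1 and 2 hold. Then
$$r_{\rm NL}\le r_{\rm LTI}\le c\,r_{\rm NL},\qquad 
c=\begin{cases}\sqrt2&\text{if $P$ has one input},\\ \varphi&\text{if $P$ has one output},\\ 2&\text{in general.}\end{cases}\tag{8}$$
In each of the three classes, $c$ is the supremum of $r_{\rm LTI}/r_{\rm NL}$, even if all channels are lossless random delays. Two inputs suffice to approach $\varphi$. The supremum $2$ is taken over all dimensions.

*Proof.* Replacing $P$ by $gP$ divides both radii by $g$. By Theorem 1, it therefore suffices to show that $r_{\rm LTI}>1$ implies $\gamma\le c$. Let $u$ be a test input, so that $P\Delta u=Mu+Pd$. By Lemma 1, $\mathbf E|P\hat d|^2=\sum_i|N_i|^2\|u_i\|_{\mathbf E}^2$.

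*General plants.* In Lemma 3 take $a=e_i$ and $b=Pe_i/|Pe_i|$, with $b=e_1$ where $Pe_i=0$. Since $\bar J_{ii}\le\rho(\bar J)$,
$$\int\frac{|N_i|^2}{1-|M_i|^2}\le1.\tag{9}$$
Thus $\|N_i\|_2\le1$ for all $i$, and $\|Pd\|_{\mathbf E}\le\|u\|_{\mathbf E}$. Together with $\|M\|_\infty<1$, this gives $\gamma\le2$.

*One input.* The Cauchy–Schwarz inequality gives
$$|M\hat u+P\hat d|^2\le|\hat u|^2+\frac{|P\hat d|^2}{1-|M|^2}.\tag{10}$$
Taking expectations, integrating and using (9) yields $\gamma^2\le2$.

*One output.* We may assume $N\ne0$, since otherwise $\gamma\le1$. For a nonzero vector $\lambda\ge0$, define
$$s_\lambda(z)=\max_{|a|=1}\frac{\sum_l\lambda_l|a_l|^2}{1-|M(z)a|^2},\qquad 
(\mathcal T\lambda)_i=\int s_\lambda|N_i|^2 .$$
Then $s_\lambda\ge\max_l\lambda_l$. The map $\mathcal T$ is continuous, positively homogeneous and never zero. Brouwer's theorem, applied to its normalization on the simplex, gives $\lambda$ and $\theta>0$ with $\mathcal T\lambda=\theta\lambda$. Scale $\lambda$ so that $\max_l\lambda_l=1$, and write $s=s_\lambda\ge1$.

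Choose a measurable maximizer $a(z)$ on the upper half circle and extend it by conjugation. With $b=1$, (7) gives $\lambda^T\bar J=\theta\lambda^T$, so $\theta\le1$. Hence
$$\int s|N_i|^2\le\lambda_i,\qquad |Mw|^2\le\sum_l\Big(1-\frac{\lambda_l}{s}\Big)|w_l|^2\quad(w\in\mathbb C^m),\tag{11}$$
where the second inequality restates the definition of $s$.

For $0\le t\le1$ and $s\ge1$,
$$1-\frac ts\le\Big(1-\frac1{\varphi s}\Big)(\varphi^2-\varphi t).$$
Indeed, both sides are affine in $t$, and the cases $t=0$ and $t=1$ follow from $\varphi^2-\varphi=1$. By Cauchy–Schwarz and (11),
$$|M\hat u+P\hat d|^2\le\frac{|M\hat u|^2}{1-1/(\varphi s)}+\varphi s|P\hat d|^2
\le\sum_l(\varphi^2-\varphi\lambda_l)|\hat u_l|^2+\varphi s|P\hat d|^2 .$$
The expected integral of the last term is at most $\varphi\sum_i\lambda_i\|u_i\|_{\mathbf E}^2$, again by (11). Therefore $\gamma\le\varphi$.

*Sharpness.* For $\sqrt2$, apply Theorem 3 below to a delay uniform on $n$ values and let $n\to\infty$. The constants $\varphi$ and $2$ are treated in Appendix B. ∎

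**Remark 1.** The upper bounds used only the predictability of $u$, so they also hold for the usual stochastic $\mathcal H_\infty$ norm of $P\Delta$. For the loops (1), the stochastic small-gain theorem thus underestimates even $r_{\rm LTI}$ by a factor of at most $c$.

**Remark 2.** With $\sigma=\max_i\|N_i\|_2$, the general case of the proof gives
$$\frac1{\|M\|_\infty+\sigma}\le r_{\rm NL}\le r_{\rm LTI}\le\frac1{\max\{\|M\|_\infty,\sigma\}}.$$
The radii therefore coincide for deterministic channels and for zero-mean channels. A gap requires both a mean and a fluctuation.

### C. Lossless random delays

For one lossless channel, let $p_j=\Pr\{\chi=j\}$, $S_j=\Pr\{\chi\ge j\}$ and $\kappa=\sum_jp_j^2$. Take $\bar\chi$ to be its largest possible delay. For $\beta>1$, let $\Psi=\sum_{j=0}^{\bar\chi}\psi_j(\beta)z^{-j}$ be the minimum-phase polynomial with $\psi_0>0$ and
$$|\Psi|^2=\beta-|H|^2=\beta-1+|\Phi|^2 .$$
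Define
$$\gamma_\chi^2=1+\inf_{\beta>1}\ \sum_{j=0}^{\bar\chi}\frac{\psi_j(\beta)^2}{S_j}.\tag{12}$$

**Theorem 3.** Let Assumptions 1 and 2 hold, and let all channels be lossless random delays.

1. For every stable, strictly proper plant and all delay distributions,
$$r_{\rm LTI}\ge\frac1{\|P\|_\infty},\qquad r_{\rm NL}\ge\frac1{\sqrt2\,\|P\|_\infty}.$$
2. If $P=z^{-1}I$, then $r_{\rm LTI}=1$ and $r_{\rm NL}=1/\max_i\gamma_{\chi_i}$. For each channel, $2-\kappa\le\gamma_\chi^2\le2$.

*Proof.* Let $K\in\mathcal{RH}_\infty$ and $\alpha=\|KP\|_\infty<1$. Since $\|H\|_\infty=1$, the system $G$ is stable. It is strictly proper and satisfies $G=(I-GH)KP$, so
$$\|e_l^TG\|_2^2\le\alpha^2\big(1+\|e_l^TGH\|_2^2\big).$$
By (3), $\sum_iJ_{li}=\|e_l^TG\|_2^2-\|e_l^TGH\|_2^2\le\alpha^2$. Hence $\rho(J)<1$, which proves the first bound.

If $\Phi_i\ne0$, then (3) and Cauchy–Schwarz give $|H_i\hat u_i+\hat d_i|^2\le|\hat u_i|^2+|\hat d_i|^2/|\Phi_i|^2$ almost everywhere. Lemma 1 yields $\|\Delta_iu_i\|_{\mathbf E}^2\le2\|u_i\|_{\mathbf E}^2$, which is trivial when $\Phi_i=0$. Thus $\gamma\le\sqrt2\|P\|_\infty$, and part 1 follows from Theorem 1.

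For $P=z^{-1}I$ we have $\|M\|_\infty=1$, so $r_{\rm LTI}\le1$ by Lemma 3. Appendix C shows that $\gamma=\max_i\gamma_{\chi_i}$. Applying this to a single channel gives $\gamma_\chi^2\le2$. Finally, $S_j\le1$ and $\sum_j\psi_j^2=\beta-\kappa$ give $\gamma_\chi^2\ge2-\kappa$. ∎

**Remark 3.** By Lemma 1, the squared gain of the channel on deterministic inputs is $\|H\|_\infty^2+\|\Phi\|_2^2=2-\kappa$. The excess in (12) arises because feedback can learn which packets are still in flight and send large packets to collide with them.

## IV. Numerical Example

In both examples $P=z^{-1}$ and the channel is lossless, so $r_{\rm LTI}=1$.

### A. Example 1

Let a packet be delayed by one step with probability $p_1\in(0,1)$, and not delayed otherwise. Then $\psi_0\psi_1=-p_0p_1$, and the sum in (12) equals $\psi_0^2+p_0^2p_1/\psi_0^2$. It is minimized at $\psi_0^2=p_0\sqrt{p_1}$, which corresponds to $\beta=1+p_0\sqrt{p_1}(1-\sqrt{p_1})^2>1$. Hence
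$$r_{\rm NL}=\big(1+2(1-p_1)\sqrt{p_1}\big)^{-1/2}.$$

| $p_1$ | 0.01 | 0.1 | 1/3 | 0.5 | 0.9 |
|---|---|---|---|---|---|
| Inverse gain on deterministic inputs | 0.990 | 0.921 | 0.832 | 0.816 | 0.921 |
| $r_{\rm NL}$ | 0.914 | 0.798 | 0.752 | 0.765 | 0.917 |

For rare delays the loss is of order $\sqrt{p_1}$. Delaying one packet in a hundred removes almost 9% of the margin.

### B. Example 2

The factor $\sqrt2$ can be approached by a first-order, time-invariant feedback. The root-mean-square detector
$$u(k)=\sqrt{(1-\epsilon)u(k-1)^2+\epsilon g^2y(k)^2},\qquad 0<\epsilon<1,$$
has gain at most $g$. It satisfies $u(n')\ge(1-\epsilon)^{\bar\chi/2}u(n)\ge0$ for $n\le n'\le n+\bar\chi$. The number of later packets that arrive together with packet $n$ is independent of $u(n)$ and has mean $(1-\kappa)/2$.

Let $U$ and $Y$ be the lower limits of the average powers of $u$ and $y$. Expanding the square of $y(k+1)=v(k)-(\Delta u)(k)$ gives
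$$Y\ge1+c_\epsilon U,\qquad c_\epsilon=1+(1-\epsilon)^{\bar\chi/2}(1-\kappa).$$
The detector equation gives $U\ge g^2Y$. Thus $U=\infty$ whenever $g^2c_\epsilon\ge1$. For delays uniform on $\{0,\dots,9\}$ and $\epsilon=0.01$, we have $c_\epsilon>1.86$, so the gain $g=0.74$ is destabilizing.

## V. Conclusion

For a stable plant behind the stochastic channels of [9], an LTI gain margin implies a margin against all causal feedback. The worst loss is a factor of $\sqrt2$ with one input, the golden ratio with one output, and $2$ in general. These factors do not depend on the order of the plant or on the length of the delays. Our examples for the factor $2$ have growing dimension. The best constant for fixed numbers of inputs and outputs, both at least two, remains open.

## Appendix A: Proof of Theorem 1

Let $g\gamma<1$, and let $K$ have gain at most $g$. For each fixed realization of $v$, the input $u_{<T}$ is a causal function of $-P\Delta u$, so it is a test input. Applying (6) conditionally on $v$ gives
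$$\|u_{<T}\|_{\mathbf E}\le g\|P\|_2\sqrt T+g\gamma\|u_{<T}\|_{\mathbf E}.$$
The left side is finite by induction on $T$. Mean-square stability follows.

Now let $g\gamma>1$. As in deterministic converse small-gain arguments [16], [17], we concatenate amplifying experiments. Here an experiment amplifies only on average, while the gain bound must hold for every sequence. We therefore scale each experiment to the energy that the feedback has not yet spent.

*One round.* Choose a test with $g^2\|y\|_{\mathbf E}^2>\|u\|_{\mathbf E}^2$. Only finitely many output histories occur in it. After rescaling the test and redefining $f_k$ off these histories, we may assume that each $f_k$ is Lipschitz and bounded everywhere by $(2T_0)^{-1/2}$. Put $4a=g^2\|y\|_{\mathbf E}^2-\|u\|_{\mathbf E}^2>0$.

Run the test with an output perturbation $\xi$, so that $y=\xi-P\Delta u$. For $T\ge T_0$, let
$$\pi(\xi)=g^2\|y_{<T}\|^2-\|u\|^2 .$$
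The input $u$ is a bounded Lipschitz function of $\xi_{<T_0}$, and $P\Delta$ is bounded on $\ell_2$, both uniformly over channel realizations. Hence
$$\pi(\xi)\ge\pi(0)-\Lambda\|\xi_{<T}\|$$
with a constant $\Lambda$ independent of $T$. For all large $T$, $\mathbf E\pi(0)\ge3a$.

*The feedback.* Divide time into rounds of length $T$, and define
$$R_n=g^2\|y_{<nT}\|^2-\|u_{<nT}\|^2,\qquad s_n=\sqrt{R_n}.$$
Set $u=0$ in the rounds $n<n_0$. In round $n\ge n_0$, set
$$u(nT+k)=s_nf_k\big(y(nT)/s_n,\dots,y(nT+k)/s_n\big),\qquad k<T_0.$$
Set $u=0$ in the rest of the round, and throughout the round if $s_n=0$. For any sequence $y$, round $n$ uses input energy at most $R_n/2$. Thus $R_{n+1}\ge R_n/2\ge0$, and this feedback has gain at most $g$.

*Growth.* The input of round $n-j$ has norm at most $2^{j/2}s_n$. Since $P$ is stable, its contribution to $y$ during round $n$ has norm at most $C\theta^{jT}2^{j/2}s_n$, with $C$ and $\theta<1$ independent of $T$. The sum over $j\ge1$ is at most $\epsilon_Ts_n$, where $\epsilon_T\to0$. Fix $T$ with $\Lambda\epsilon_T\le a$ and $\mathbf E\pi(0)\ge3a$.

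Let $b_n$ be the norm of $Pv$ during round $n$, so that $\mathbf Eb_n^2\le T\|P\|_2^2$. For $n\ge n_0$,
$$R_{n+1}-R_n\ge R_n\pi_n(0)-aR_n-\Lambda s_nb_n .$$
Here $\pi_n(0)$ is $\pi(0)$ evaluated on the channel responses of round $n$, and is independent of $R_n$. Therefore
$$\mathbf ER_{n+1}\ge(1+2a)\,\mathbf ER_n-\Lambda\|P\|_2\sqrt{T\,\mathbf ER_n}.$$
Also $\mathbf ER_{n_0}=g^2\|(Pv)_{<n_0T}\|_{\mathbf E}^2\to\infty$ as $n_0\to\infty$. For large $n_0$, induction gives $\mathbf ER_{n+1}\ge(1+a)\mathbf ER_n$ for all $n\ge n_0$. Hence $\|y_{<nT}\|_{\mathbf E}$ grows exponentially, and by (1) so does $\|u_{<nT}\|_{\mathbf E}$. ∎

## Appendix B: Sharpness of the Constants $\varphi$ and $2$

Fix $g\in(0,1)$ and put $C=2/(1-g)$. Since $r_{\rm LTI}/r_{\rm NL}=r_{\rm LTI}\gamma$, it suffices to construct systems with $r_{\rm LTI}\ge g$ and with tests whose ratio in (6) approaches $\varphi$ or $2$.

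Both constructions have a long delay in the main path and a weak, fast path that reveals the channel outputs. A test can make full use of the weak path, whereas LTI feedback of bounded gain cannot.

We write $U_n=n^{-1}\sum_{j<n}z^{-j}$ for the mean of the delay uniform on $\{0,\dots,n-1\}$. Then $U_n(1)=1$, $\|U_n\|_2^2=1/n$, and $n|U_n|^2\to0$ uniformly away from $z=1$.

**Lemma 4.** Let $Q$ be a polynomial matrix in $z^{-1}$, let $D>\deg Q+\bar\chi$, and let $P^0=z^{-D}Q$. Suppose $g\|QH\|_\infty\le(1+g)/2$. For this plant and any $K\in\mathcal{RH}_\infty$ with $\|K\|_\infty\le g$, the system $G$ is stable and $G\Phi=\mathcal KN$ with $\|\mathcal K\|_\infty\le C$. The $i$th column $w$ of $G\Phi$ satisfies
$$\|w\|_2^2\le g^2\|N_i\|_2^2+\|Mw\|_2^2 .\tag{13}$$
If $\sup_K\rho(J)<1$ over these $K$, then $r_{\rm LTI}\ge g$ for every strictly proper plant sufficiently close to $P^0$ in $\mathcal{RH}_\infty$. The same holds after zero rows are appended to $P^0$.

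*Proof.* Take $\mathcal K=(I+KM)^{-1}K$. Its stability and norm bound follow from the Neumann series. We have $w=K(N_i-Mw)$. The impulse response of $N_i$ is supported in $[D,2D)$, and that of $Mw$ in $[2D,\infty)$. They are orthogonal, which gives (13).

Near $P^0$, the matrix $J$ is bounded and continuous in $P$, uniformly in $K$. The spectral radius is uniformly continuous on bounded sets, so Lemma 2 gives the perturbation claim. Appending zero rows does not change the set of attainable $G$. ∎

### A. One output

Let $\Delta_1=1$, and let $\Delta_2$ be the uniform delay with $H_2=U_n$. Choose a polynomial $Q_1$ in $z^{-1}$ with $Q_1(1)=0$, $\|Q_1\|_\infty\le1$, and $Q_1(\infty)$ as close to $1$ as desired. One choice is
$$Q_1=\frac{(1+\tau)(1-z^{-1})(1-\tau^tz^{-t})}{2(1+\tau^t)(1-\tau z^{-1})},$$
with $\tau<1$ close to $1$ and $t$ large. Put
$$Q=\begin{bmatrix}Q_1&z^{-1}\end{bmatrix},\qquad P=z^{-D}Q+\epsilon z^{-1}\begin{bmatrix}0&1\end{bmatrix}.$$

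*LTI feedback.* Consider first $\epsilon=0$. Because $Q_1(1)=0$, we have $\|QH\|_\infty^2=\max(|Q_1|^2+|U_n|^2)\to1$. Thus Lemma 4 applies for large $n$.

The first column of $G\Phi$ is zero. The second, $w=(w_1,w_2)^T$, satisfies $|w|\le C$ on the circle. Hence $\|Mw\|_2\le\|w_1\|_2+C/\sqrt n$, and (13) gives
$$\rho(J)=\|w_2\|_2^2\le g^2+3C^2/\sqrt n .$$
Therefore $r_{\rm LTI}\ge g$ when $n$ is large and then $\epsilon$ is small.

*A test.* For any $\epsilon>0$, the value $d_2(k-1)$ can be computed recursively from $y(0),\dots,y(k)$ and the past inputs. Hence
$$u_2=\mathbf 1_{[0,T)},\qquad u_1=\varphi^{-1}z^{-1}d_2$$
is a test input, and it does not depend on $\epsilon$. It gives
$$Q\Delta u=z^{-1}\big(U_nu_2+(1+\varphi^{-1}Q_1)d_2\big).$$
The first term is deterministic and the second has zero mean. By Lemma 1, as $T\to\infty$,
$$\frac{\|Q\Delta u\|_{\mathbf E}^2}{\|u\|_{\mathbf E}^2}\to\frac{1+\|(1+\varphi^{-1}Q_1)\Phi_2\|_2^2}{1+\varphi^{-2}\|\Phi_2\|_2^2}.$$
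As $n\to\infty$, the limit of the right side is at least $\big(1+(1+\varphi^{-1}Q_1(\infty))^2\big)/(1+\varphi^{-2})$. This tends to $\varphi^2$ as $Q_1(\infty)\to1$. Choosing $Q_1$, $n$, $D$, $T$ and $\epsilon$ in this order proves that $\varphi$ is sharp.

### B. General plants

We place the channels on a tree, so that the children of each node can reinforce its noise. The large number of children prevents LTI feedback from gathering their noise and returning it toward the root.

Fix a depth $L\ge1$ and $\delta>0$ so small that $g(1+\delta)\le(1+g)/2$ and $g^2+6\delta C^2<1$. Choose polynomials $B_t$ and means $H_t=U_{n_t}$, for $0\le t\le L$, such that
$$\|B_t\|_2=1,\qquad\|B_tH_t\|_\infty\le\delta,\qquad\|(H_{t+1}-1)B_t\|_2\le\delta\quad(t<L).\tag{14}$$
To do so, proceed from $t=L$ downwards and take $B_t=\sqrt{k/2}\,(1-z^{-k})U_k$. This polynomial has unit norm and vanishes at $z=1$, and its energy concentrates near $z=1$ as $k\to\infty$. A large $k$ gives the third condition, and a large $n_t$ then gives the second.

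Take a rooted tree of depth $L$ in which every non-leaf node has $q$ children. Give each node of level $t$ its own uniform delay with mean $H_t$. For a node $\nu$ of level $t$, define
$$(Qx)_\nu=z^{-1}B_tx_\nu+q^{-1/2}\sum_{c\text{ child of }\nu}x_c,\qquad 
P=\begin{bmatrix}z^{-D}Q\\ \epsilon z^{-1}I\end{bmatrix}.$$

*LTI feedback.* Again consider first $\epsilon=0$. Let $\Pi$ be the orthogonal projection onto the vectors that vanish at the root and are constant on each set of siblings. Then $|\Pi e_l|^2\le1/q$ for every node $l$. Siblings share the same mean, so (14) gives
$$|Mw|\le|\Pi w|+\delta|w|,\qquad\|N_\nu\|_2^2\le1+\frac1q,\qquad\int|N|^2\le\int\big(1+\max_t|B_t|\big)^2\le2(L+2).$$
Lemma 4 applies. Each column $w$ of $X=G\Phi$ satisfies $\|w\|_2^2\le2C^2$, and (13) yields
$$\|(I-\Pi)w\|_2^2\le g^2+6\delta C^2+1/q .$$
For large $q$ this is at most a fixed $\theta<1$.

Put $C_1=2(L+2)C^2$, so that $\int|X|^2\le C_1$. For a constant real matrix $R$, the $l$th row sum of $[RX]$ is $\int|e_l^TRX|^2\le C_1|R^Te_l|^2$. We obtain two pairs of bounds:

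- The matrix $[(I-\Pi)X]$ has column sums at most $\theta$ and row sums at most $C_1$.
- The matrix $[\Pi X]$ has column sums at most $C_1$ and row sums at most $C_1/q$.

For $0<\eta<1$, entrywise,
$$J\le(1+\eta)[(I-\Pi)X]+(1+1/\eta)[\Pi X].$$
By Schur's test, a nonnegative matrix with column sums at most $\alpha$ and row sums at most $\beta$ has norm at most $\alpha^{1-\eta}\beta^\eta$ on $\ell_{1/(1-\eta)}$. Consequently,
$$\rho(J)\le(1+\eta)\theta^{1-\eta}C_1^\eta+(1+1/\eta)C_1q^{-\eta}.$$
Taking $\eta$ small and then $q$ large makes this less than one, uniformly in $K$. Thus $r_{\rm LTI}\ge g$ for small $\epsilon$.

*A test.* For $\epsilon>0$, the lower block of $P$ reveals $d(k-1)$ at time $k$. Apply a unit impulse at the root. To each child $c$ of a node $\nu$ of level $t$, apply
$$u_c=q^{-1/2}z^{-1}B_td_\nu .$$
Let $\mathcal E_t$ be the total expected input energy on level $t$, so $\mathcal E_0=1$. By Lemma 1 and (3),
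$$\mathcal E_{t+1}=\sum_{\nu\text{ of level }t}\|B_td_\nu\|_{\mathbf E}^2=(1-\|B_tH_t\|_2^2)\,\mathcal E_t .$$
Hence $(1-\delta^2)^L\le\mathcal E_t\le1$. For a node $\nu$ of level $t<L$,
$$(Q\Delta u)_\nu=2z^{-1}B_td_\nu+z^{-1}B_tH_tu_\nu+z^{-1}(H_{t+1}-1)B_td_\nu+q^{-1/2}\sum_cd_c .$$
Stack each term over the nodes of level $t$. The first has $\|\cdot\|_{\mathbf E}$-norm $2\sqrt{\mathcal E_{t+1}}$. By (14) and Lemma 1, the others have norms at most $\delta$, $\delta$ and $q^{-1/2}$. Therefore
$$\frac{\|Q\Delta u\|_{\mathbf E}}{\|u\|_{\mathbf E}}\ge\sqrt{\frac L{L+1}}\Big(2(1-\delta^2)^{L/2}-2\delta-q^{-1/2}\Big).$$
Choosing $L$, $\delta$, $\eta$, $q$, $D$ and $\epsilon$ in this order proves that $2$ is sharp. ∎

## Appendix C: The Gain of a Lossless Random Delay

Let $P=z^{-1}I$, and let $\mathcal G_k$ be the $\sigma$-field of all packet arrivals before time $k$. In a test, $u(k)$ is $\mathcal G_k$-measurable. We treat one channel and drop its index. Write $f(\beta)=1+\sum_j\psi_j^2/S_j$.

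*An energy identity.* Let $u(k)$ be $\mathcal G_k$-measurable, with $\|u\|_{\mathbf E}<\infty$. Define the normalized packets in flight and their correlations with the input by
$$x_j(k)=\frac{u(k-j)\mathbf 1\{\chi_{k-j}\ge j\}}{S_j},\qquad c_t=\sum_n\mathbf E\,u(n)x_t(n).$$
Then $\|x_j\|_{\mathbf E}^2=\|u\|_{\mathbf E}^2/S_j$. Let $i<j$, $t=j-i$ and $n=k-i$. Given $\mathcal G_n$, the delays $\chi_n$ and $\chi_{n-t}$ are independent. If packet $n-t$ has not arrived, its delay has the law of $\chi$ conditioned on $\chi\ge t$. It follows that
$$\mathbf E[x_i(k)x_j(k)\mid\mathcal G_n]=u(n)x_t(n),$$
$$\mathbf E[u(n)u(n-t)\mathbf 1\{\chi_n=i,\ \chi_{n-t}=j\}\mid\mathcal G_n]=p_ip_j\,u(n)x_t(n).$$
Put $\Delta'u=\sum_j\psi_jx_j$. Expanding the squares gives
$$\|\Delta u\|_{\mathbf E}^2+\|\Delta'u\|_{\mathbf E}^2=f(\beta)\|u\|_{\mathbf E}^2+2\sum_{t\ge1}c_t\sum_i(p_ip_{i+t}+\psi_i\psi_{i+t}).$$
The inner sums vanish, because $|H|^2+|\Psi|^2$ is constant. Thus
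$$\|\Delta u\|_{\mathbf E}^2+\|\Delta'u\|_{\mathbf E}^2=f(\beta)\|u\|_{\mathbf E}^2 .\tag{15}$$
Applying (15) to each channel proves $\gamma\le\max_i\gamma_{\chi_i}$.

*Nearly extremal inputs.* The system $\Delta'$ has the form (2), with mean $\Psi$ and deterministic first coefficient $\psi_0$. Let $\Phi'$ be its spectral factor, and put $\vartheta(\beta)=\|\Phi'/\Psi\|_2^2$. This function is continuous for $\beta>1$.

Since $\psi_0^2=\exp\int\log(\beta-|H|^2)\ge\beta-1$, we have $\sum_{j\ge1}\psi_j^2\le1$. Hence $\Phi'$ is bounded uniformly in $\beta$. As $|\Psi|^2\ge\beta-1$, it follows that $\vartheta(\beta)\to0$ as $\beta\to\infty$.

Define $u$ recursively by requiring $\Delta'u$ to be the unit impulse $\delta_0$. Then $u(k)$ is $\mathcal G_k$-measurable, and $u=\Psi^{-1}(\delta_0-d')$ with $d'=\Delta'u-\Psi u$. As in Lemma 2, the numbers $\mathbf Eu(k)^2$ satisfy (5), now with $\sum_ka(k)=\|1/\Psi\|_2^2$ and $\sum_tJ_t=\vartheta$. If $\vartheta(\beta)<1$, then
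$$\|u\|_{\mathbf E}^2=\frac1{1-\vartheta(\beta)}\int\frac1{\beta-|H|^2}.$$

Let $\beta$ decrease to the infimum $\beta_0$ of $\{\beta>1:\vartheta(\beta)<1\}$, within that set. If $\beta_0>1$, then $\vartheta\to1$. If $\beta_0=1$, the integral diverges, because $1-|H(e^{j\omega})|^2=O(\omega^2)$. In both cases $\|u\|_{\mathbf E}\to\infty$. By (15),
$$\frac{\|\Delta u\|_{\mathbf E}^2}{\|u\|_{\mathbf E}^2}=f(\beta)-\|u\|_{\mathbf E}^{-2}\ge\gamma_\chi^2-o(1).$$

*Realization as a test.* Truncating $u$ at a large time changes this ratio arbitrarily little. The truncated input is specified by finitely many numbers, one for each time and each arrival history. Perturb these numbers slightly so that they are linearly independent over $\mathbb Q$. Then $y(k+1)=-(\Delta u)(k)$ identifies the set of packets that arrived at time $k$. (The idea of reading channel events from the plant's motion appears in [18].) By induction, $u(k)$ is a function of $y(0),\dots,y(k)$, so $u$ is a test input. Using only channel $i$ gives $\gamma\ge\gamma_{\chi_i}$. ∎
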